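\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Every open set of positive delays is the stability set of a time-regularized linear reset system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work asks which sets can occur as the set of stabilizing delays of a reset system. We consider a linear and time-invariant base system with one delay, some of whose states are zeroed when an output vanishes, with a sufficiently small time-regularization parameter. We prove that every open subset of $(0,\infty)$ occurs: the system is exponentially stable for the delays in the set, and has an exponentially growing solution for all the others. The order is large but does not depend on the set, and the base system is stable for every delay. As an application, we show that for rational data the delay margin may be a noncomputable number, that neither delay-independent stability nor its failure is semidecidable, and that stability is undecidable even without delay.
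\end{abstract}

\end{frontmatter}

\section{Introduction}

Reset control goes back to Clegg \cite{clegg} and to Horowitz and coworkers \cite{HorRos}. In its classical form \cite{beker}, a linear and time-invariant (LTI) base system is given one nonlinear feature: some states are set to zero when an output vanishes. Plants with time-delay are among the main intended applications \cite{book}. Since resetting can destabilize a stable base system, the delays that a reset system tolerates cannot be read from its linear part.

The known results on this problem are sufficient conditions. Linear matrix inequalities (LMIs) for delay-independent and for delay-dependent stability were obtained in \cite{BanBar} and \cite{BarBan}, and Lyapunov theorems for hybrid systems with memory in \cite{LiuTeel}. Ba\~nos and Dav\'o \cite{BanDav} gave a Lyapunov-Krasovskii theorem for nonlinear and time-varying base systems. For an LTI base system they recover a delay-independent test consisting of two LMIs, one for the flow and one for the jumps. All these conditions estimate the {\em set of stabilizing delays} from the inside, and we have not found any study of the set itself. In particular, suppose that the flow LMI of \cite{BanDav} is feasible, so that only the reset action can cause instability. For which delays can it do so?

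Without resets, the set of stabilizing delays is very constrained. Characteristic roots meet the imaginary axis at finitely many frequencies, so the boundary of the set lies in finitely many arithmetic progressions \cite{louisell,gu}. There are also sequences of LMIs that are necessary and sufficient for strong delay-independent stability \cite{bliman}, and for stability at a given delay \cite{bajodek}. One might expect a single reset hyperplane to preserve part of this structure.

The main result of this work shows that it does not. There is a one-parameter family of time-regularized reset systems, of fixed order and satisfying the flow LMI, in which {\em every open subset of $(0,\infty)$} occurs as the set of stabilizing delays. If the set can be listed by an algorithm as a union of rational intervals, the matrices are rational. Thus one reset system is unstable exactly when the delay is a prime number. Another is stable for every rational delay, although its stabilizing delays have total length less than one. It follows that no algorithmically generated sequence of LMIs characterizes delay-independent stability of these systems.

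The closest earlier results are undecidability theorems for other classes. They concern piecewise affine and saturated maps \cite{BBKPT,BBKT}, matrix products \cite{BT}, and, recently, homogeneous polynomial vector fields \cite{SLL1} and continuous-time switched linear systems \cite{SLL2}. Those classes offer many switching surfaces, a nonlinear flow, or a free switching signal. A reset system has one linear flow, one hyperplane and one coordinate projection, and it generates its own reset instants. To our knowledge, undecidability was not known for it, with or without delay. We borrow the coding of stacks by real numbers from \cite{moore,KCG}, and Hooper's idea \cite{hooper} of using recursive calls to control all the configurations of a machine. Our version of the latter is influenced by the reversible machines of \cite{KO,smart}; a link between immortal configurations and effectively closed sets appears in \cite{jeandel}. Passing to the discrete-time system of after-reset states is standard \cite{BCB}. The new ingredient is an exact simulation of such machines by zero-crossing resets, with estimates valid for every initial condition.

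The result is a worst-case statement. The order and the number of reset states are large, and we do not estimate them. The construction uses exact cancellations, and nothing is claimed for perturbed matrices. Resets are compulsory, as in \cite{BanDav}; the hybrid inclusion model of \cite{BanBarHI}, which has more solutions, is not covered.

Section \ref{sec:pre} fixes the model and the terminology. Section \ref{sec:main} contains the main result and its proof. Section \ref{sec:app} gives examples, a version for unstable base systems, and the consequences for stability tests. Section \ref{sec:con} concludes.\\

{\em Notation:} $\|\cdot\|$ denotes the Euclidean norm of a vector, the induced norm of a matrix, and the supremum norm of a function. Column vectors are concatenated as $(v,w)$. The letter $K$ denotes constants whose value may change from line to line.

\section{Preliminaries}
\label{sec:pre}

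For a delay $h>0$, consider the reset system of \cite[Section 4.1]{BanDav},
\begin{equation}\label{eq:sys}
\left\{\begin{array}{ll}
\dot{\x}(t)=A\x(t)+A_d\x(t-h), & t\notin\{t_1,t_2,\dots\},\\
\x(t_k^+)=A_R\x(t_k), & k=1,2,\dots,\\
\x(t)=\phi(t), & t\in[-h,0].
\end{array}\right.
\end{equation}
Here $\x(t)\in\R^n$, the function $\phi$ is bounded and piecewise continuous, and $A_R=\mathrm{diag}(I_{n-n_\rho},0_{n_\rho})$. The reset instants obey the zero-crossing law with a time-regularization parameter $\Delta>0$:
\begin{equation}\label{eq:law}
t_0=0,\qquad t_{k+1}=\min\{t\ge t_k+\Delta:\ C\x(t)=0\}.
\end{equation}
If this set is empty, there are no further resets. The method of steps gives a unique left-continuous solution on $[0,\infty)$. We always take $C=(1\ 0\ \cdots\ 0)$ and $n_\rho<n$, so the output $C\x$ is continuous.

The delay $h$ is {\em stabilizing} if there are $K,\alpha>0$ such that $\|\x(t)\|\le Ke^{-\alpha t}\|\phi\|$ for all $\phi$ and all $t\ge0$. Multiples of solutions are solutions, so a single unbounded solution excludes both Lyapunov stability and attractivity. The {\em base system} is (\ref{eq:sys}) without resets. It is exponentially stable for every delay if there are $P,Q>0$ satisfying the flow LMI of \cite[Prop. 4.1]{BanDav},
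\begin{equation}\label{eq:lmi}
\begin{pmatrix}A^\top P+PA+Q & PA_d\\ A_d^\top P & -Q\end{pmatrix}<0 .
\end{equation}

A subset of $\R$ or $\R^2$ is {\em effectively open} if it is the union of the open rational intervals or boxes listed by some program. A property is {\em semidecidable} if some algorithm halts exactly on the inputs that have it.

A {\em machine} with parameters $(\mu,\beta)\in(0,1)^2$ acts on a vector of registers $r\in\R^m$. It consists of finitely many tests $r_i\le\vartheta$, where $\vartheta$ is $\mu$, $\beta$ or a rational number in $[0,1]$, and of a table. The table assigns to each combination of test outcomes either {\em halt} or an affine map $r\mapsto r'$ with rational coefficients. We require that the machine halts whenever $r\notin(0,1]^m$, and that $r'\in(0,1]^m$ whenever it does not halt. For given parameters, the machine is {\em mortal with bound $n_0$} if no run, from any $r$, makes $n_0$ steps without halting.

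Any program with a finite control and finitely many stacks can be written as a machine \cite{moore,KCG}. The control state is stored in one register, by dividing $(0,1]$ into equal subintervals. Any other register $r_i\in(0,1]$ is a bottomless binary stack. Its top digit $d$ is $0$ if $r_i\le\frac12$ and $1$ otherwise; popping is $r_i\mapsto2r_i-d$, and pushing $d$ is $r_i\mapsto(r_i+d)/2$. These two operations are exact inverses. Larger alphabets are coded by binary words of fixed length, and a meaningless symbol causes a halt. Such a program may also compare the value of a stack with $\mu$ or $\beta$.

\section{Main Result}
\label{sec:main}

{\bf Proposition 3.1}: There exist integers $n>n_\rho\ge1$, a rational number $\Delta_0>0$, and $n\times n$ matrices $A(\beta)$, $A_d(\beta)$, whose entries are polynomials in $\beta$ with rational coefficients, with the following properties.
\begin{enumerate}
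\item[(i)] For each $\beta\in(0,1)$, the matrix $A_d$ has rank at most one, the base system has characteristic function $(s+1)^n$ for every delay, and (\ref{eq:lmi}) is feasible.
\item[(ii)] For each open set $U\subset(0,\infty)$ there is $\beta\in(0,1)$ such that, for every $\Delta\in(0,\Delta_0]$, the set of stabilizing delays of (\ref{eq:sys})--(\ref{eq:law}) is $U$. More precisely, if $h\in U$ then all solutions satisfy
\begin{equation}\label{eq:decay}
\|\x(t)\|\le K(h)\,e^{-t/2}\|\phi\|,\qquad t\ge0,
\end{equation}
where $K(h)$ is independent of $\Delta$ and bounded on compact subsets of $U$. If $h\in(0,\infty)\setminus U$ then some solution satisfies
\begin{equation}\label{eq:growth}
\limsup_{t\to\infty}e^{-t}\|\x(t)\|=\infty .
\end{equation}
\item[(iii)] If $U$ is effectively open, then $\beta$ in (ii) can be taken rational, and can be computed from a program for $U$.
\end{enumerate}

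The proof has three stages. Lemma 3.2 builds a machine whose mortality depends on its parameters in a prescribed way. Lemma 3.3 converts the machine into a discrete-time system with one scalar nonlinearity. This system is then realized by resets, with $\mu=e^{-h}$. At each stage the difficulty is that stability concerns all initial conditions, including those that do not represent a computation.\\

{\bf Lemma 3.2}: Let $W\subset(0,1)^2$ be effectively open. There is a machine that is mortal for $(\mu,\beta)\in W$, with a bound that is uniform on compact subsets of $W$, and that has an infinite run for every other $(\mu,\beta)\in(0,1)^2$.\\

{\bf Proof}: ({\em A search program}) We first describe a program $\Pi$ with some work stacks and a probe stack. It begins by pushing a marker on each work stack, and never reads below these markers. It then performs stages $j=1,2,\dots$

At stage $j$, for each $i=0,\dots,2^j-1$, it pushes $j$ digits on the probe so that its value lies in $(i2^{-j},(i+1)2^{-j}]$. It tests whether this value is at most $\mu$, and whether it is at most $\beta$. Let $N_\mu$ and $N_\beta$ be the numbers of positive answers. Whatever the probe contained before, $|N_\mu-2^j\mu|<1$ and $|N_\beta-2^j\beta|<1$. Hence the closed square with center $2^{-j}(N_\mu,N_\beta)$ and half-side $2^{-j}$ contains $(\mu,\beta)$. The program halts if this square lies in a box produced during the first $j$ steps of the enumeration of $W$.

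If $(\mu,\beta)\notin W$, then $\Pi$ never halts. If $(\mu,\beta)\in W$, it halts by a stage that can be chosen the same for all nearby parameters. Only finitely many sequences of answers are possible up to that stage. Therefore $\Pi$, started in its initial control state with arbitrary stacks, halts within $N$ instructions, where $N$ is uniform on compact subsets of $W$.

({\em The machine}) A run may start in any control state, so we must force it to restart $\Pi$. Add a history stack and three operations. The operation {\tt start} puts $\Pi$ in its initial control state, and {\tt step} executes one instruction of $\Pi$. Both push on the history stack a record of what they changed. The operation {\tt undo} pops a record and reverses the recorded change. The machine halts if $\Pi$ does.

These operations are scheduled with two more stacks $\mathsf B$ and $\mathsf F$ over the alphabet $\{\circ,1,2\}$:
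\begin{center}
\begin{tabular}{ll}
1. & {\tt start}\\
2. & while the top of $\mathsf F$ is $\circ$: \{pop $\mathsf F$; {\tt call}(1); push $\circ$ on $\mathsf B$; {\tt step}\}\\
3. & while the top of $\mathsf B$ is $\circ$: \{pop $\mathsf B$; {\tt undo}; {\tt call}(2); push $\circ$ on $\mathsf F$\}\\
4. & {\tt undo}; {\tt return}
\end{tabular}
\end{center}
Here {\tt call}$(i)$ pushes $i$ on $\mathsf F$, exchanges $\mathsf B$ and $\mathsf F$, and goes to line 1. The operation {\tt return} exchanges $\mathsf B$ and $\mathsf F$, pops a symbol $i$ from $\mathsf F$, and resumes just after {\tt call}$(i)$; it halts if $i=\circ$. We code $\circ$ by $11$, so that the register value $1$ is an infinite stack of symbols $\circ$.

Let $b,f\in\{0,1,\dots,\infty\}$ be the numbers of consecutive symbols $\circ$ on top of $\mathsf B$ and $\mathsf F$. The {\em size} of a call is the value of $b$ when it is made. A call of size $k$ enters line 1 with $(b,f)=(0,k)$.

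Unless the machine halts, a call of finite size $k$ returns within a time depending only on $k$, and restores all the stacks and the control state of $\Pi$. This follows by induction on $k$. Line 2 makes calls of sizes $0,\dots,k-1$ and executes the first $k$ instructions of $\Pi$. Line 3 makes calls of sizes $k-1,\dots,0$, undoes these instructions and restores $\mathsf B$ and $\mathsf F$. Line 4 undoes {\tt start}. In particular, if $(\mu,\beta)\notin W$ then a call of infinite size gives an infinite run.

({\em Mortality}) Let $(\mu,\beta)\in W$. A call of size at least $N$, finite or not, executes the first $N$ instructions of $\Pi$, separated by calls of sizes less than $N$. It therefore halts in a time bounded in terms of $N$. It remains to bound the length of a run in which all the calls have size less than $N$.

Regard each call made during this run as one operation of bounded duration that changes nothing. The only returns left are then the {\em unmatched} ones, which pop symbols already present at the beginning. The run reaches a loop test in bounded time, and we follow it from there. The sizes of successive calls increase by one in line 2 and decrease by one in line 3. Each loop therefore makes at most $N$ calls, and the waiting time for the next unmatched return is bounded.

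Consider the value of $b+f$ at the loop tests. A loop iteration preserves it. On leaving line 3 we have $b=0$. The return turns the old $f$ into the new $b$, and one more $\circ$ is pushed before the next loop test. So across an unmatched return $b+f$ increases by at least one (or stays infinite), and the new $b$ is at least the old $b+f$. After $N+2$ unmatched returns we would have $b\ge N+1$, and the next call would have size at least $N$. The length of the run is thus bounded in terms of $N$. $\Box$\\

For $0<\delta\le\frac14$, let $\sigma_\delta(s)=s$ if $\delta\le s\le1$, and $\sigma_\delta(s)=0$ otherwise. Given two real constants $u$ and $c$, we write $\hat w=(w,u,c)$ for any vector $w$.\\

{\bf Lemma 3.3}: For every machine there are a polynomial matrix $M(z)$ with rational coefficients, and a row vector $\ell=\ell_0+\beta\ell_1$ with $\ell_0,\ell_1$ rational, such that the following holds. Let $(\mu,\beta)\in(0,1)^2$, $0<\delta\le\frac14$, $u\neq0$ and $c=\mu u$, and consider
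\begin{equation}\label{eq:discrete}
w_{k+1}=M(z_k)\hat w_k,\qquad z_k=\sigma_\delta(\ell\hat w_k/u).
\end{equation}
\begin{enumerate}
\item[(a)] If the machine is mortal with bound $n_0$, then $\|w_k\|\le K\|\hat w_0\|$ for all $w_0$ and $k$, where $K$ depends only on the machine and on $n_0$.
\item[(b)] If the machine has an infinite run, then there is a solution, independent of $\delta$, with $\|w_k\|\ge3^{12k}$ for infinitely many $k$ and $\ell\hat w_k/u\notin(0,\frac14]$ for all $k$.
\end{enumerate}

{\bf Proof}: ({\em One step of the machine}) Suppose that the machine has $q$ tests and $m$ registers. Given $\rho_1^-,\dots,\rho_m^-\in[0,1]$, put $r_i=4\rho_i^--1\in[-1,3]$. We compute $2q+m+1$ {\em cells}
\[
a_1,\dots,a_q,\quad b_1,\dots,b_q,\quad \rho_1,\dots,\rho_m,\quad \alpha
\]
in this order. Each is obtained by applying $\sigma_\delta$ to a polynomial argument. If the $l$-th test is $r_i\le\vartheta$, set
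\[
a_l=\sigma_\delta\big(1+\tfrac14(r_i-\vartheta)\big),\qquad b_l=\sigma_\delta\big(\tfrac12-a_l\big).
\]
If the test holds, then $a_l\in[\frac12,1]$ and $b_l=0$. Otherwise $a_l=0$ and $b_l=\frac12$. The arguments of $\rho_i$ and $\alpha$ are polynomials in $(b,r)$, obtained by interpolation in $b\in\{0,\frac12\}^q$. They equal $(1+r_i')/4$ and $\frac12$ if the table prescribes $r\mapsto r'$, and they equal $0$ if it prescribes a halt.

Thus $\alpha=0$ if the machine halts at $r$. Otherwise $\alpha=\frac12$ and $\rho_i=(1+r_i')/4\in(\frac14,\frac12]$. No argument lies in $(0,\frac14]$.

({\em A scalar recurrence}) Let $T=2(2q+m+1)+3$. A {\em frame} is a block of $T$ consecutive terms of a sequence $(z_k)$, at positions $0,\dots,T-1$. Positions $0$ and $1$ are called {\em clocks}, and the even positions $2,\dots,T-1$ are called {\em blanks}. The odd positions $3,\dots,T-2$ hold the cells, in the above order. The numbers $\rho_i^-$ are the cells $\rho_i$ of the preceding frame. If $z_k$ is the cell at position $j$, its argument is then a polynomial $\Phi_j(z_{k-1},\dots,z_{k-2T})$.

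Put $\Gamma=8\cdot3^{12T}$, and consider the recurrence
\begin{equation}\label{eq:rec}
z_k=\sigma_\delta(\Phi),\qquad \Phi=\frac12+4\sum_{j=2}^{T-1}z_{k-j}\,z_{k-j+1}\,\Psi_j .
\end{equation}
Here $\Psi_j=\Phi_j-\frac12$ for odd $j$, and $\Psi_j=-H$ for even $j$. The integer $H$ is chosen so that
\begin{equation}\label{eq:H}
\frac{4H}{\Gamma}>\frac12+4\sum_{j\text{ odd}}\max|\Psi_j|,
\end{equation}
with the maxima taken over all variables and parameters in $[0,1]$. The polynomial $\Phi$ has rational coefficients and is affine in $(\mu,\beta)$.

For a sequence in $[0,1]$, the following facts hold in any frame on which (\ref{eq:rec}) is satisfied.
\begin{enumerate}
\item[(F1)] If the product of the clocks is at least $1/\Gamma$, then all the blanks vanish. Indeed, at the even position $j$ the $j$-th summand contributes at most $-4H/\Gamma$ to $\Phi$, and the other even summands are nonpositive. So $\Phi<0$ by (\ref{eq:H}).
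\item[(F2)] If the blanks of the preceding frame vanish, then both clocks equal $\frac12$. Indeed, at positions $0$ and $1$ every product $z_{k-j}z_{k-j+1}$ in (\ref{eq:rec}) contains a blank of the preceding frame.
\item[(F3)] Under the hypothesis of (F2), the cells carry out one step of the machine. Indeed, the blanks of both frames vanish by (F1) and (F2). At position $j\ge2$, the only nonzero product in (\ref{eq:rec}) is therefore that of the two clocks, and $\Phi=\frac12+\Psi_j$.
\end{enumerate}
Consequently, after one frame whose clocks have product at least $1/\Gamma$, all the following frames simulate the machine exactly.

Define the {\em gain} of the frame that starts at index $i$ by $\gamma_i=\Gamma z_iz_{i+1}z_{i+T-2}$; the last factor is the cell $\alpha$. Suppose that the machine is mortal with bound $n_0$, that $z_k\in[0,1]$ for $k\ge0$, and that (\ref{eq:rec}) holds for $k\ge2T$. Then
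\begin{equation}\label{eq:gain}
\gamma_i\gamma_{i+T}\cdots\gamma_{i+jT}\le\Gamma^{\,n_0+3}\qquad\text{for all }i,j\ge0 .
\end{equation}
To see this, note that every gain is at most $\Gamma$, and that at most two of these frames start before $2T$. The later ones have gain less than $1$, until the first whose clocks have product at least $1/\Gamma$. One of the $n_0$ frames after that one has $\alpha=0$, and from then on the product is zero.

({\em State-space form}) Let $w=(\omega,\tilde\omega,\eta)$. The entries of $\omega$ and $\tilde\omega$ are indexed by the nonconstant monomials $\pi$ in $2T$ variables, of degree at most $\deg\Phi$. For the constant monomial, put $\omega^1=u$ and $\tilde\omega^1=c$. Write
\[
\pi(z_k,\dots,z_{k-2T+1})=z_k^{\,i}\,\pi'(z_{k-1},\dots,z_{k-2T}),
\]
and set $\omega^\pi_{k+1}=z_k^{\,i}\omega_k^{\pi'}$ and $\tilde\omega^\pi_{k+1}=z_k^{\,i}\tilde\omega_k^{\pi'}$. Since $z_k\in[0,1]$, all these entries are bounded by $\|\hat w_0\|$. After $2T$ applications of $\pi\mapsto\pi'$, every monomial is constant. Hence, for $k\ge2T$ and any $w_0$,
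\begin{equation}\label{eq:mon}
\omega_k^\pi=u\,\pi(z_{k-1},\dots,z_{k-2T}),\qquad \tilde\omega_k^\pi=\mu\,\omega_k^\pi .
\end{equation}
As $\Phi$ is affine in $(\mu,\beta)$, there is a row vector $\ell$ of the required form with $\ell\hat w_k=u\Phi$ whenever (\ref{eq:mon}) holds. So (\ref{eq:discrete}) implies (\ref{eq:rec}) for $k\ge2T$.

The entries of $\eta$ are indexed modulo $T$, and
\[
\eta^{j+1}_{k+1}=\left\{\begin{array}{ll}
\Gamma z_k\,\eta_k^j, & j=0,\\
z_k\,\eta_k^j, & j\in\{1,T-2\},\\
\eta_k^j, & \text{otherwise.}
\end{array}\right.
\]
This completes the definition of $M(z)$. Each entry of $\eta_k$ is an entry of $\eta_0$, multiplied by the gains of some consecutive frames and by a factor in $[0,\Gamma]$ that comes from incomplete frames. Thus (\ref{eq:gain}) proves (a).

For (b), let $z_{-2T},\dots,z_{-1}$ be zero, except that the cells $\rho_i$ of the frame starting at $-T$ code the first point of an infinite run. Define $\omega_0$ and $\tilde\omega_0$ by (\ref{eq:mon}), and take $\eta_0=(1,0,\dots,0)$. Then (\ref{eq:rec}) holds for all $k\ge0$. By (F1)--(F3), the frames starting at $0,T,2T,\dots$ follow the run, each has gain $\Gamma/8$, and no argument lies in $(0,\frac14]$. Hence $\eta^0_{jT}=3^{12jT}$ for all $j\ge0$. $\Box$\\

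{\bf Proof of Proposition 3.1}: ({\em Choice of the machine}) Let $U_0,U_1,\dots$ be the effectively open subsets of $(0,\infty)$, numbered by their programs. Let $I_1,I_2,\dots$ be an effective list of the open rational intervals contained in $(0,\infty)$. Let $O_j$ be the set of $\beta\in(\frac12,1)$ for which the fractional part of $4^j\beta$ exceeds $\frac12$. The set
\[
W'=\bigcup_{i\ge0}\Big(U_i\times\big(\tfrac1{i+3},\tfrac1{i+2}\big)\Big)\ \cup\ \bigcup_{j\ge1}\big(I_j\times O_j\big)
\]
is effectively open, and its section at the rational number $\beta=2/(2i+5)$ is $U_i$.

For an arbitrary open set $U$, put $d_j=2$ if $I_j\subset U$ and $d_j=1$ otherwise, and let $\beta=\frac34+\sum_{j\ge1}d_j4^{-j-1}$. Then $\beta\in O_j$ exactly when $d_j=2$, so the section of $W'$ at $\beta$ is $U$.

The set $W=\{(e^{-h},\beta):(h,\beta)\in W'\}$ is effectively open as well. Fix the machine given by Lemma 3.2 for $W$, and the corresponding $M(z)$ and $\ell$ of Lemma 3.3. It suffices to construct matrices satisfying (i), for which (\ref{eq:decay}) holds if $(h,\beta)\in W'$ and (\ref{eq:growth}) holds otherwise.

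({\em The motion between resets}) We first prescribe how the non-reset states move during a time $\theta$ after a reset. All the maps below are linear jointly in their argument and in two constants $u,c$. Let
\[
p(\theta)=\theta(4-\theta)/4 .
\]
This function increases from $0$ to $1$ on $[0,2]$, where $p(\theta)\ge\theta/2$. It decreases on $[2,3]$, and $p(1)=p(3)=\frac34$. For $v=(w,\zeta,s)$, with $\zeta$ of the same size as $w$ and $s\in\R$, define
\begin{align*}
E_\theta(v)&=\big(w,\ \zeta+(M(p(\theta))-M(0))\hat w,\ s-2p(\theta)u\big),\\
L(v)&=(w',\,0,\,\ell\hat w'),\quad\text{where }w'=M(0)\hat w+\zeta,\\
G(v)&=L(v)-E_1(E_3(v)).
\end{align*}

Use the norm $|\hat v|=\|\hat w\|+\varepsilon(\|\zeta\|+|s|)$, and write $|f|=|(f,0,0)|$ for a vector $f$ of the same size as $v$. Since $p(0)=0$, we can fix a small $\varepsilon>0$, and then an integer $R\ge1$, such that
\begin{equation}\label{eq:R}
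|(E_\theta(v),u,c)|\le(1+\tfrac\theta4)|\hat v|,\qquad |G(v)|+|\tfrac94u-s|\le R\,|\hat v|
\end{equation}
for all $\hat v$, $\theta\in[0,3]$ and $\beta\in[0,1]$. Put $\Delta_0=1/(16R)$, choose an integer $J$ with $(2/3)^J\le1/(4R)$, and let
\[
\kappa(\theta)=\frac{(1-\theta)(3-\theta)}3,\qquad
\nu(\theta)=\frac{\theta^2(3-\theta)}2,\qquad
\lambda(\theta)=\frac{\theta-1}2\Big(\frac\theta3\Big)^J .
\]
At $\theta=0,1,3$, the triple $(\kappa,\nu,\lambda)$ equals $(1,0,0)$, $(0,1,0)$, $(0,0,1)$, respectively. Moreover $|\kappa|\le1$ on $[0,3]$, and
\begin{align}
&|\nu(\theta)|\le2\theta, && |\lambda(\theta)|\le\theta/(16R) && \text{for }\theta\in[0,2],\label{eq:short}\\
&|\nu(\theta)|\le2\Delta_0\theta, && |\lambda(\theta)|\le\theta && \text{for }\theta\in[0,\Delta_0]\cup\{3\}.\label{eq:degenerate}
\end{align}
For $\xi=(y,v,f,g)$, with $y,g\in\R$, the prescribed motion is
\begin{equation}\label{eq:F}
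F_\theta(\xi)=\begin{pmatrix}
y+\theta(3-\theta)\big(s+g-p(\theta)u\big)\\
E_\theta(v)+\nu(\theta)f\\
\kappa(\theta)f+\lambda(\theta)G(v)\\
\kappa(\theta)g+\lambda(\theta)\big(\frac94u-s\big)
\end{pmatrix}.
\end{equation}

({\em The matrices}) Expand $F_\theta(\xi)=\sum_{j=0}^dF^{(j)}(\xi,u,c)\,\theta^j/j!$, and note that $F^{(0)}=\xi$. Let $X=(\xi,\chi_1,\dots,\chi_d)$, where each $\chi_j$ has the size of $\xi$. Put $Y_0=\xi$ and $Y_j=\chi_j+F^{(j)}(\xi,u,c)$ for $j\ge1$. For constant $u$ and $c$, the chain of integrators $\dot Y_j=Y_{j+1}$ $(j<d)$, $\dot Y_d=0$ takes the form
\begin{equation}\label{eq:X}
\dot X=A_0X+B_1c+B_2u .
\end{equation}
The matrix $A_0$ is similar to that of the chain, hence nilpotent. The change of variables and its inverse are polynomial in $\beta$ with rational coefficients, and so are $A_0$, $B_1$ and $B_2$. A solution of (\ref{eq:X}) that starts with all $\chi_j=0$ satisfies $\xi(\theta)=F_\theta(\xi(0))$.

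The base system is
\begin{equation}\label{eq:base}
\dot{\bar x}(t)=(A_0-I)\bar x(t)+B_1x_c(t)+B_2x_c(t-h),\qquad \dot x_c(t)=-x_c(t).
\end{equation}
The state $\x$ consists of $\bar x$ and the scalar $x_c$. The reset states are the components of $\bar x$ that correspond to $\chi_1,\dots,\chi_d$, and they are listed last. The component that corresponds to $y$ is listed first, so it is the output $C\x$.

The matrix $A_d$ has at most one nonzero column. Both $A+I$ and $A_d$ map $\R^n$ into the hyperplane $x_c=0$, on which the first is nilpotent and the second vanishes. So they are strictly upper triangular in a common basis, and the characteristic function is $(s+1)^n$. After rescaling this basis, both have norm at most $\frac14$. In these coordinates, the matrix in (\ref{eq:lmi}) with $P=Q=I$ differs from $-I$ by at most $\frac34$ in norm. Feasibility does not depend on the coordinates, which proves (i).

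({\em Reset intervals}) Let $\Delta\in(0,\Delta_0]$ and $\delta=p(\Delta)\le\frac1{16}$. For a solution of the reset system, put
\[
X(t)=e^t\bar x(t),\qquad c=x_c(0),\qquad u=e^hc,\qquad \mu=e^{-h}.
\]
Then $c=\mu u$. For $t\ge h$ we have $x_c(t)=ce^{-t}$ and $x_c(t-h)=ue^{-t}$, so $X$ obeys (\ref{eq:X}) between resets. Just after a reset at $t_k\ge h$, we have $y=0$ and all $\chi_j=0$. Until the next reset, therefore,
\[
y(t_k+\theta)=\theta(3-\theta)\big(s+g-p(\theta)u\big),
\]
where $s$ and $g$ are taken at $t_k$. Call $s+g$ the {\em level}. Since $p([\Delta,3])=[\delta,1]$, the length $\theta=t_{k+1}-t_k$ is determined as follows.
\begin{enumerate}
\item[(R1)] If $u\neq0$ and $(s+g)/u\in[\delta,1]$, then $\theta\in[\Delta,2]$ and $p(\theta)=(s+g)/u$.
\item[(R2)] If $u\neq0$ and $(s+g)/u\notin[\delta,1]$, then $\theta=3$.
\item[(R3)] If $u=0$, then $\theta=3$ when the level is nonzero, and $\theta=\Delta$ otherwise.
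\end{enumerate}

({\em Exact simulation}) Let $u\neq0$. Call an after-reset state {\em ready} if $v=(w,0,\ell\hat w)$, $f=0$ and $g=0$. An interval of length $3$ takes any $(v,f,g)$ to
\[
\big(E_3(v),\ G(v),\ \tfrac94u-s\big),
\]
whose level is $s-\frac32u+\frac94u-s=\frac34u$. By (R1), the next interval has length exactly $1$. It leads to
\begin{equation}\label{eq:ready}
\big(E_1(E_3(v))+G(v),\,0,\,0\big)=(L(v),\,0,\,0),
\end{equation}
which is ready.

Now start from a ready state, and let $z=\sigma_\delta(\ell\hat w/u)$. If $z=0$, the next two intervals have lengths $3$ and $1$. By (\ref{eq:ready}), they lead to the ready state with $w'=M(0)\hat w$.

If $z\neq0$, the next interval has a length $\theta\le2$ with $p(\theta)=z$. It takes $v$ to
\[
E_\theta(v)=\big(w,\ (M(z)-M(0))\hat w,\ -zu\big).
\]
By (\ref{eq:short}), the new level divided by $u$ is
\[
-z+\lambda(\theta)\big(\tfrac94-z\big)\le-\tfrac\theta2+\tfrac{9\theta}{64}<0 .
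\]
Intervals of lengths $3$ and $1$ follow, and lead to the ready state with $w'=M(z)\hat w$.

Thus, from a ready state on, the solution consists of cycles of two or three reset intervals. Each cycle lasts between $4$ and $6$ time units and performs one step of (\ref{eq:discrete}).

({\em Solutions that are not yet ready}) Consider either of the sets of lengths in (\ref{eq:short}) and (\ref{eq:degenerate}). On it we have $|\nu|\le k_\nu\theta$ and $|\lambda|\le k_\lambda\theta$, with constants satisfying $2k_\nu k_\lambda R=\frac14$. Let $V=|\hat v|+2k_\nu(|f|+|g|)$. By (\ref{eq:R}) and (\ref{eq:F}), its value after an interval whose length $\theta$ is in that set is at most
\begin{equation}\label{eq:V}
\big(1+\tfrac\theta4+2k_\nu k_\lambda R\theta\big)|\hat v|+(2k_\nu+k_\nu\theta)(|f|+|g|)=\big(1+\tfrac\theta2\big)V\le e^{\theta/2}V .
\end{equation}

({\em Stability}) Let $(h,\beta)\in W'$, so that the machine is mortal at $(\mu,\beta)$. Resets do not increase $\|\x\|$, so Gronwall's inequality gives $\|\x(t)\|\le K\|\phi\|$ on $[0,h]$. Also $|u|+|c|\le K\|\phi\|$. It remains to show that
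\begin{equation}\label{eq:goal}
\|X(t)\|\le Ke^{t/2}\|\phi\|,\qquad t\ge h .
\end{equation}

Let $t_*$ be the first reset instant in $[h,\infty)$, with $t_*=\infty$ if there is none. Up to $t_*$, solutions of (\ref{eq:X}) grow at most polynomially, so (\ref{eq:goal}) holds. After $t_*$, all the reset intervals have length at most $3$, so it suffices to bound $(v,f,g)$ at the reset instants.

If $u=0$, all the lengths belong to $\{\Delta,3\}$ by (R3), and (\ref{eq:V}) with the constants of (\ref{eq:degenerate}) gives (\ref{eq:goal}). If $u\neq0$, the lengths belong to $[0,2]$ until the first interval of length $3$, if there is one. Up to the beginning of that interval, (\ref{eq:goal}) follows from (\ref{eq:V}) with the constants of (\ref{eq:short}). Two intervals later the state is ready. By Lemma 3.3(a), from then on $\|X\|$ is bounded by a constant times the norm of $(X,u,c)$ at that instant.

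This proves (\ref{eq:goal}), and hence (\ref{eq:decay}). None of the constants depends on $\Delta$. They are locally bounded in $h$, by the uniformity in Lemma 3.2.

({\em Instability}) Let $(h,\beta)\notin W'$. Take the solution $(w_k)$ of Lemma 3.3(b), with $u=1$ and $c=\mu$. Choose $\phi$ so that $x_c(t)=\mu e^{-t}$ on $[-h,0]$, and so that $\bar x(0)$ is the ready state with $w=w_0$, $y=0$ and all $\chi_j=0$. Then (\ref{eq:X}) holds from $t=0$, and the exact simulation starts at $t_0=0$. The $k$-th cycle ends at a time $t\in[4k,6k]$, at which
\[
e^{-t}\|\x(t)\|\ge e^{-2t}\|w_k\|\ge(3/e)^{12k}
\]
for infinitely many $k$. This proves (\ref{eq:growth}). $\Box$\\

{\em Remark 3.4:} The instability is not caused by time regularization. Along the growing solution the level never lies in $(0,\frac14]$. Hence every positive zero of the output is a reset instant, and the solution does not depend on $\Delta$. Any prescribed $\Delta>\Delta_0$ can be handled by rescaling time, which also rescales the rates in (\ref{eq:decay}) and (\ref{eq:growth}).\\

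{\em Remark 3.5:} For any reset system, the delays that have a neighborhood of stabilizing delays with common constants $K$ and $\alpha$ form an open set. By Proposition 3.1, the sets that arise in this way are exactly the open subsets of $(0,\infty)$. The set of all stabilizing delays need not be open. For instance, take the one-register machine that halts if $r\le\mu$ or $r>1$, and otherwise sets $r'=\frac12$. Applied to this machine, the same construction gives the set $(0,\ln2]$.

\section{Application cases}
\label{sec:app}

Throughout this section, $\Delta$ is a fixed rational number in $(0,\Delta_0]$.

\subsection{Reset systems with prescribed stabilizing delays}

{\bf Example 4.1:} Each of the following behaviors occurs for a system (\ref{eq:sys})--(\ref{eq:law}) with rational matrices for which (\ref{eq:lmi}) is feasible, because the corresponding set $U$ is effectively open.
\begin{enumerate}
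\item[(a)] The system is unstable exactly when $h$ is a prime number.
\item[(b)] The system is unstable exactly when $h-1$ belongs to the middle-thirds Cantor set.
\item[(c)] The system is exponentially stable for every rational delay, but its stabilizing delays have Lebesgue measure at most a given rational $\epsilon>0$. Here $U$ is obtained by covering the $j$-th positive rational number with a rational interval of length at most $\epsilon2^{-j}$.
\end{enumerate}
In case (c), an exact stability analysis on any grid of rational delays reports stability at every grid point.\\

In these examples the base system is stable and the reset action destabilizes it. The same sets occur when stability is due to the reset action.\\

{\bf Proposition 4.1}: There is an order $n'$ with the following property. For every open set $U\subset(0,\infty)$, there is a system (\ref{eq:sys})--(\ref{eq:law}) of order $n'$, with real matrices, whose base system is unstable for every delay and whose set of stabilizing delays is $U$.\\

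{\bf Proof}: Replace the first component of (\ref{eq:F}) by
\[
y\cos\tfrac{\pi\theta}3+\big(s+g-p(\theta)u\big)\sin\tfrac{\pi\theta}3 .
\]
This function of $\theta$ is annihilated by $(\mathrm d^2/\mathrm d\theta^2+\pi^2/9)^3$. Generate $y$ by the companion form of this sixth-order equation instead of a chain of integrators. As before, its reset states are the differences between the first five derivatives of $y$ and the prescribed derivatives at $\theta=0$. The eigenvalues of $A_0$ are now $0$ and $\pm\mathrm i\pi/3$, so (\ref{eq:X}) still has polynomial growth. The rules (R1)--(R3) are unchanged, and hence so are the proofs of (\ref{eq:decay}) and (\ref{eq:growth}).

On any interval $[t,t+9]\subset[h,\infty)$ without resets we now have
\[
y(t)+3y(t+3)+3y(t+6)+y(t+9)=0,
\]
so $y$ has a zero there. Every solution is therefore reset at some instant in $[h,h+\Delta+9]$. Append a decoupled reset state with $\dot x_e=x_e$. It makes the base system unstable for every delay. In the reset system it vanishes after the time $h+\Delta+9$, so the set of stabilizing delays is still $U$. $\Box$

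\subsection{Limits of stability tests}

The {\em delay margin} is the supremum of the numbers $\bar h\ge0$ such that all the delays in $(0,\bar h)$ are stabilizing. In the next statement, stability may be understood as Lyapunov, asymptotic or exponential stability. By (\ref{eq:decay}) and (\ref{eq:growth}), these notions agree for the systems used in the proof.\\

{\bf Proposition 4.2}: Consider the systems (\ref{eq:sys})--(\ref{eq:law}) with rational matrices, with $n$ and $n_\rho$ as in Proposition 3.1, for which (\ref{eq:lmi}) is feasible.
\begin{enumerate}
\item[(a)] Stability for all $h>0$ is $\Pi^0_2$-hard. In particular, neither this property nor its negation is semidecidable.
\item[(b)] The limit of any bounded, increasing, computable sequence of positive rational numbers is the delay margin of one of these systems. In particular, the delay margin may be a noncomputable real number.
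\item[(c)] There is one such system for which no algorithm decides, given an integer $h\ge1$, whether the system is stable with delay $h$.
\item[(d)] Stability is undecidable for the subclass with $A_d=0$, that is, for delay-free reset systems with a Hurwitz base system.
\end{enumerate}

{\bf Proof}: We use Proposition 3.1(iii) in each case. For (a), given a program, let $U$ be the union of the intervals $(0,k+1)$ such that the program halts on all the inputs $0,\dots,k$. Then $U=(0,\infty)$ exactly when the program halts on every input. This property is $\Pi_2^0$-complete \cite{soare}.

For (b), let $U=\bigcup_k(0,h_k)$, where $(h_k)$ is the given sequence. Some such sequences have a noncomputable limit \cite{specker}. For (c), let $U$ be the union of the intervals $(k-\frac12,k+\frac12)$, $k\ge1$, such that the $k$-th program halts.

For (d), replace $(A,A_d)$ by $(A+2A_d,0)$; that is, replace $x_c(t-h)$ by $2x_c(t)$ in (\ref{eq:base}). All the eigenvalues of $A+2A_d$ equal $-1$, so (\ref{eq:lmi}) is feasible. Equation (\ref{eq:X}) now holds from $t=0$ with $u=2c$, and the proof of Proposition 3.1 applies with $\mu=\frac12$. The new system is thus stable exactly when $\ln2\in U$. Given a program, take $U=(0,1)$ if it halts and $U=\varnothing$ otherwise. This reduces the halting problem to stability. $\Box$\\

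Feasibility of an LMI with rational data is decidable. Part (a) therefore excludes any algorithm that associates with each of these systems a sequence of rational LMIs, one of which is feasible exactly when the system is stable for all delays. This holds whatever class of Lyapunov-Krasovskii functionals the LMIs come from.

\section{Conclusions}
\label{sec:con}

For time-regularized zero-crossing reset systems of one fixed order, every open subset of $(0,\infty)$ is a set of stabilizing delays. This holds when the base system satisfies the delay-independent LMI (\ref{eq:lmi}), and also when it is unstable for all delays. In the construction the delay acts only through a feedforward path, which has no effect on the characteristic roots; all the dependence of stability on the delay comes from the reset action. The conservatism of computable delay-independent tests therefore cannot be removed for the whole class. It remains open which sets occur in low order, with a single reset state, or when stability is required to persist under errors in the detection of zero crossings.

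\end{document}
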